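# CHOOSING BETWEEN SIMPLEX GRADIENTS AND CALCULUS GRADIENTS: LOWER BOUNDS AND SHARP SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient of a product, quotient, or power of blackboxes can be approximated by a generalized simplex gradient or by a calculus gradient. Hare and Jarry-Bolduc [*SIAM J. Optim.*, 30 (2020), pp. 853–884] showed that neither has the smaller error bound in all cases, and proposed a procedure for choosing between them. We determine how many sample points are needed to match the smaller bound when the Lipschitz constants are unknown, allowing a constant factor and a remainder $o(\Delta)$ in the sampling radius $\Delta$. Consider nonvanishing blackboxes on $\mathbb R^d$, $d\ge2$, sampled on a fixed pattern. For a product or quotient of two blackboxes, the minimum is $2d+1$ points. Almost every pattern works exactly when there are at least $3d$ points, and every pattern in general position needs $3d-O(\log d)$. For nonlinear powers and sums of squares, the minimum is $d+2$. In that case the best factor over well-poised patterns with $d+m+1$ points, $1\le m\le d/2000$, has order $\sqrt{d/m}$. In all these cases, one adaptively placed extra evaluation achieves the factor $\sqrt{1+1/d}$.

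**Key words.** simplex gradient, calculus gradient, lower bounds, sample set geometry

**AMS subject classifications.** 65D25, 90C56, 52A40

## 1. Introduction

Derivative-free optimization (DFO) concerns problems in which only function values are available. Many DFO methods replace the gradient by a simplex gradient, the slope of a linear model fitted on a small sample set [1, 11]. When the objective is assembled from several blackboxes by a known formula, there are two ways to proceed. One can fit the objective itself, or fit each blackbox and apply the rules of calculus.

Calculus rules for simplex gradients were considered by Regis [14]. Hare and Jarry-Bolduc [5] obtained general rules and used them to define *generalized simplex calculus gradients*. The approach was later extended to centred simplex gradients [7] and to more general models [3], and was tested in a trust-region method [6]. For a product $F=f_1f_2$, the two error bounds compared in [5] are

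$$\varepsilon_s=\kappa L_{\nabla F}\Delta,\qquad \varepsilon_c=\kappa\big(|f_2(x_0)|L_{\nabla f_1}+|f_1(x_0)|L_{\nabla f_2}\big)\Delta .$$

Here $\Delta$ is the sampling radius and $\kappa$ depends on the sample geometry. Either bound can be the smaller one, and the Lipschitz constants are unknown in practice. Algorithm 1 of [5] therefore estimates these constants from two consecutive sample sets and selects a gradient accordingly. Its effectiveness was left open.

To see the difficulty, sample at $0$ and $\Delta$ on the real line. The pairs

$$f_1=f_2=1+x\qquad\text{and}\qquad f_1=f_2=\sqrt{1+(2+\Delta)x}$$

produce the same data. The first has $\varepsilon_c=0$ and $F'(0)=2$. The second has $\varepsilon_s=0$ and $F'(0)=2+\Delta$. Every method thus errs by at least $\Delta/2$ on an instance where $\min\{\varepsilon_s,\varepsilon_c\}=0$.

Our goal is to determine how much sampling removes this obstruction. We call the best achievable multiple of $\min\{\varepsilon_s,\varepsilon_c\}$, up to a remainder $o(\Delta)$, the *price* of a sample pattern. The answer depends on the Hessian of the formula that combines the blackboxes, as Table 1 shows.

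**Table 1.** *Main results for nonvanishing blackboxes on $\mathbb R^d$, $d\ge2$. Counts include $x_0$.*

| Formula | Sampling | Result |
|---|---|---|
| Product, quotient | Best fixed pattern | $2d+1$ points are necessary and sufficient for a finite price (Theorem 7) |
| Product, quotient | Any pattern in general position | $3d-O(\log d)$ points are necessary (Theorem 8) |
| Product of two, quotient | Almost every pattern | $3d$ points are necessary and sufficient (Theorem 9) |
| Nonlinear power, sum of squares | Best well-poised pattern with $d+m+1$ points | The price is infinite for $m=0$, and of order $\sqrt{d/m}$ for $1\le m\le d/2000$ (Theorem 14) |
| All of the above | $d+1$ fixed points and one adaptive point | The factor $\sqrt{1+1/d}$ is achieved (Theorem 15) |

The lower bounds apply to every function of the data, including those that return neither of the two gradients. We know of no earlier lower bound for this choice.

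Several of our tools have earlier sources. Arguments with two indistinguishable instances are standard in optimal recovery [13], and the idea of a price for adaptation comes from statistics [12]. Selecting between two models by their fit appears in nonlinear least squares [4]. We also use results on nonsingular bilinear maps [9, 16] and a volume technique of Reis and Rothvoss [15].

Section 2 defines the price, and section 3 reduces its study to a question about quadratic forms. Section 4 treats products and quotients. Section 5 treats powers and sums of squares. Section 6 considers adaptive sampling, and section 7 lists some open directions.

## 2. Simplex gradients and the price of choosing

We take $x_0=0$. A *pattern* is a matrix $S=[s_1\ \cdots\ s_k]\in\mathbb R^{d\times k}$ of rank $d$ whose columns are distinct, nonzero, and of norm at most one. It generates the sample set $\mathcal X=\langle0,\Delta s_1,\dots,\Delta s_k\rangle$. For a real-valued function $h$, define

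$$\delta_h:=\big(h(\Delta s_j)-h(0)\big)_{j=1}^k,\qquad \nabla_sh(\mathcal X):=\Delta^{-1}(S^T)^\dagger\delta_h .$$

Let $L_{\nabla h}$ be the least Lipschitz constant of $\nabla h$ on the closed ball $B(0,\Delta)$. Then

$$|h(\Delta s)-h(0)-\Delta\nabla h(0)^Ts|\le \tfrac12L_{\nabla h}\Delta^2\qquad(\|s\|\le1).\tag{1}$$

This gives the usual bound [14], [5, Proposition 3]:

$$\|\nabla_sh(\mathcal X)-\nabla h(0)\|\le\kappa L_{\nabla h}\Delta,\qquad \kappa:=\frac{\sqrt k}{2}\|S^\dagger\|.\tag{2}$$

Since the squared singular values of $S$ sum to at most $k$, we have $\kappa\ge\sqrt d/2$.

Throughout, $F=\varphi\circ f$, where $f=(f_1,\dots,f_n)$ is a vector of blackboxes with $f(0)=y_0$. The outer function $\varphi$ is known and is $C^3$ near the fixed point $y_0$. We write

$$w:=\nabla\varphi(y_0),\qquad H:=\nabla^2\varphi(y_0),\qquad \ell:=w^Tf,$$

and **we assume that $w\ne0$**. Otherwise $\nabla F(0)=0$, and there is nothing to estimate.

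**Definition 1 (calculus gradient).** *The calculus gradient of $F$ is*

$$\nabla_cF(\mathcal X):=\sum_{i=1}^nw_i\nabla_sf_i(\mathcal X)=\nabla_s\ell(\mathcal X).$$

*With $L_s:=L_{\nabla F}$ and $L_c:=\sum_i|w_i|L_{\nabla f_i}$, set $\varepsilon_s:=\kappa L_s\Delta$ and $\varepsilon_c:=\kappa L_c\Delta$.*

We have $\nabla\ell(0)=\nabla F(0)$ and $L_{\nabla\ell}\le L_c$. By (2), the errors of $\nabla_sF$ and $\nabla_cF$ are at most $\varepsilon_s$ and $\varepsilon_c$, respectively. For products, powers, and quotients, with $\max_j\|s_j\|=1$, these are the gradients and bounds of [5, sections 5.1–5.3]. The chain gradient of [5, section 5.4], which also samples the outer function, is not considered here.

The matrix $H$ is indefinite for a quotient and for a product of two or more nonzero factors. It is nonzero and semidefinite for $\varphi(y)=y^p$ with an integer $p\notin\{0,1\}$ and $y_0\neq0$, and for $\varphi(y)=\|y\|^2$.

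Let $\mathcal F(M,\Delta)$ consist of the $C^1$ maps $f:B(0,\Delta)\to\mathbb R^n$ with $f(0)=y_0$, $\|\nabla f_i(0)\|\le M$, and $L_{\nabla f_i}\le M$ for all $i$. For fixed $M$ and small $\Delta$, the composition $F$ is well defined. Remainder terms refer to $\Delta\to0$ and are uniform over $\mathcal F(M,\Delta)$. They may depend on $M$, $S$, and $\varphi$.

**Definition 2 (price).** *A rule is any function $G$ of $\Delta$ and the values of $f$ on $\mathcal X$, with values in $\mathbb R^d$. It achieves the factor $C\ge0$ if, for every $M$,*

$$\|G-\nabla F(0)\|\le C\min\{\varepsilon_s,\varepsilon_c\}+o(\Delta)\quad\text{on }\mathcal F(M,\Delta).\tag{3}$$

*The price $\rho(S)$ is the infimum of the achievable factors, with $\inf\emptyset=\infty$.*

A method that knew $L_s$ and $L_c$ would satisfy (3) with $C=1$ on every pattern.

## 3. Reduction to quadratic forms

For $J\in\mathbb R^{n\times d}$, define

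$$q(J):=\big(\tfrac12(Js_j)^TH(Js_j)\big)_{j=1}^k\in\mathbb R^k .$$

If $J$ is the Jacobian of $f$ at $0$, then $f(\Delta s)=y_0+\Delta Js+O(\Delta^2)$ for $\|s\|\le1$. Expanding $\varphi$ gives

$$(F-\ell)(\Delta s)-(F-\ell)(0)=\tfrac12\Delta^2(Js)^TH(Js)+O(\Delta^3).\tag{4}$$

The difference between the two gradients, which is the term $E$ of [5] up to sign, therefore satisfies

$$E:=\nabla_sF(\mathcal X)-\nabla_cF(\mathcal X)=\Delta(S^T)^\dagger q(J)+O(\Delta^2).\tag{5}$$

Our lower bounds modify $F$ without changing any observed blackbox value. The following lemma permits this.

**Lemma 3.** *For each $R$ there is an $M$ with the following property for all small $\Delta$. Suppose that $\tilde F(0)=\varphi(y_0)$ and that $\|J\|$, $\|\nabla\tilde F(0)\|$, and $L_{\nabla\tilde F}$ are at most $R$. Then some $\tilde f\in\mathcal F(M,\Delta)$ satisfies $\varphi\circ\tilde f=\tilde F$, and $\tilde f(x)=y_0+Jx$ wherever $\tilde F(x)=\varphi(y_0+Jx)$.*

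*Proof.* Assume $w_n\ne0$ and write $y=(y',y_n)$. The implicit function theorem gives a $C^3$ function $h$ such that, locally, $\varphi(y',h(y',t))=t$ and $h(y',\varphi(y))=y_n$. Let $y'(x)$ be the first $n-1$ coordinates of $y_0+Jx$, and set

$$\tilde f(x):=\big(y'(x),\,h(y'(x),\tilde F(x))\big).$$

The two identities give the required properties. The chain rule bounds $\|\nabla\tilde f_i(0)\|$ and $L_{\nabla\tilde f_i}$ in terms of $R$ and $h$. ∎

Fix smooth, compactly supported functions $\chi_1,\dots,\chi_k$ that vanish near $0$ and satisfy $\chi_j(s_j)=1$ and $\chi_j(s_i)=0$ for $i\ne j$.

**Proposition 4 (lower bound).** *Let $\psi:\mathbb R^d\to\mathbb R$ have an $L$-Lipschitz gradient, with $\psi(0)=0$ and $\nabla\psi(0)=0$. Suppose that $J$ and $c\in\mathbb R^d$ satisfy*

$$q(J)_j=c^Ts_j+\psi(s_j)\qquad(j=1,\dots,k).$$

*Then every achievable factor $C$ satisfies $\|c\|\le C\kappa L$. In particular, if $q(J)=S^Tc$ with $c\ne0$, then $\rho(S)=\infty$.*

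*Proof.* Let $f(x)=y_0+Jx$ and $\gamma=\nabla F(0)$. This instance has $L_c=0$. By (4),

$$F(\Delta s_j)=F(0)+\Delta\gamma^Ts_j+\Delta^2\big(q(J)_j+\eta_j\big),\qquad \eta_j=O(\Delta).$$

Define

$$\tilde F(x):=F(0)+(\gamma+\Delta c)^Tx+\Delta^2\psi(x/\Delta)+\Delta^2\sum_j\eta_j\chi_j(x/\Delta).$$

Then $\tilde F=F$ on $\mathcal X$, $\nabla\tilde F(0)=\gamma+\Delta c$, and $L_{\nabla\tilde F}\le L+O(\Delta)$. Lemma 3 provides an instance $\tilde f$ with objective $\tilde F$ and the same data as $f$. Both instances lie in $\mathcal F(M,\Delta)$ for an $M$ independent of $\Delta$.

A rule returns the same vector $G$ on both, so (3) gives

$$\|G-\gamma\|\le o(\Delta),\qquad\|G-\gamma-\Delta c\|\le C\kappa L\Delta+o(\Delta).$$

Apply the triangle inequality, divide by $\Delta$, and let $\Delta\to0$. ∎

For the upper bound, consider the seminorm

$$\operatorname{res}(v):=\min_{c\in\mathbb R^d}\|v-S^Tc\|_\infty\qquad(v\in\mathbb R^k).$$

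The *residual rule* returns $\nabla_sF(\mathcal X)$ if $\operatorname{res}(\delta_F)\le\operatorname{res}(\delta_\ell)$, and $\nabla_cF(\mathcal X)$ otherwise.

**Proposition 5 (upper bound).** *Suppose that a finite $\Gamma\ge0$ satisfies*

$$\|(S^T)^\dagger q(J)\|\le\Gamma\operatorname{res}(q(J))\quad\text{for all }J.\tag{6}$$

*Then the residual rule achieves the factor $1+\Gamma/\kappa$, with remainder $O(\Delta^2)$.*

*Proof.* Let $L=\min\{L_s,L_c\}$. If the rule returns a gradient whose constant is $L$, use (2). Otherwise, the rejected gradient has constant $L$. By (1), its residual is at most $L\Delta^2/2$, and hence so is the residual of the returned gradient. Thus $\operatorname{res}(\delta_F-\delta_\ell)\le L\Delta^2$.

By (4), $\operatorname{res}(q(J))\le L+O(\Delta)$. By (5) and (6), $\|E\|\le\Gamma L\Delta+O(\Delta^2)$. The returned gradient therefore has error at most $(\kappa+\Gamma)L\Delta+O(\Delta^2)$. ∎

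**Corollary 6.** *The price is finite if and only if (6) holds for some finite $\Gamma$. Thus the residual rule achieves a finite factor whenever any rule does.*

*Proof.* Suppose $C$ is achievable. Write $q(J)=S^Tc+r$ with $\|r\|_\infty=\operatorname{res}(q(J))$. Proposition 4, applied with $\psi=\sum_jr_j\chi_j$, bounds $\|c\|$ by a multiple of $\|r\|_\infty$ that is independent of $J$. Since $(S^T)^\dagger q(J)=c+(S^T)^\dagger r$, (6) follows. The converse is Proposition 5. ∎

## 4. Product and quotient rules

Throughout this section, $H$ is indefinite. Choose $u,v$ with $u^THu=1$, $v^THv=-1$, and $u^THv=0$. Put $\xi=(u+v)/\sqrt2$ and $\zeta=(u-v)/\sqrt2$. Then

$$q(\xi a^T+\zeta b^T)=S^Ta\odot S^Tb\qquad(a,b\in\mathbb R^d),$$

where $\odot$ denotes componentwise multiplication. By Proposition 4, the price is infinite whenever the system

$$(a^Ts_j)(b^Ts_j)=c^Ts_j\quad(j=1,\dots,k),\qquad c\ne0,\tag{7}$$

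has a solution.

### 4.1. Arbitrary patterns

We use the Rado–Horn theorem [10]: a finite family of vectors can be split into two linearly independent families if every subfamily has size at most twice the dimension of its span.

**Theorem 7 (smallest pattern).** *Let $H$ be indefinite. Every pattern with $k\le2d-1$ has infinite price. The pattern $[I\ \ {-I}]$, with $k=2d$, has price at most $1$.*

*Proof.* Let $k\le2d-1$. For an index set $T$, let $\operatorname{rk}T$ be the rank of the corresponding columns. Choose $T$ to maximize $|T|-2\operatorname{rk}T$. The empty set shows that the maximum is nonnegative. Hence $e:=d-\operatorname{rk}T\ge1$, and the complement of $T$ has at most $2e-1$ elements.

For every $U$ disjoint from $T$, maximality gives

$$|U|\le2\big(\operatorname{rk}(T\cup U)-\operatorname{rk}T\big).$$

Apply the Rado–Horn theorem in the quotient of $\mathbb R^d$ by $\operatorname{span}\{s_j:j\in T\}$. It splits the complement of $T$ into sets $U_1$ and $U_2$, each indexing linearly independent columns. We may assume $|U_1|\le e-1$.

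Since $\operatorname{rk}(T\cup U_1)\le d-1$, some $a\ne0$ is orthogonal to all columns in $T\cup U_1$. By independence, some $b$ satisfies $b^Ts_j=1$ for all $j\in U_2$. Then (7) holds with $c=a$.

For $S=[I\ \ {-I}]$, we have $(S^T)^\dagger q(J)=\frac12Sq(J)=0$, because quadratic forms are even. Thus (6) holds with $\Gamma=0$. ∎

The second assertion is the familiar cancellation in centred differences [7, 11]. The first shows that no other placement of the points, and no processing of the individual blackbox values, saves even one evaluation.

### 4.2. Patterns in general position

Sample sets assembled from earlier evaluations are rarely symmetric. We say that $S$ is in *general position* if any $d$ of its columns are linearly independent.

A bilinear map $\beta:\mathbb R^d\times\mathbb R^d\to\mathbb R^m$ is *nonsingular* if $\beta(a,b)\ne0$ whenever $a$ and $b$ are nonzero. A symmetric nonsingular map induces an embedding of real projective $(d-1)$-space in the unit sphere of $\mathbb R^m$. The following consequences for such a map are known:

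- $m\ge d+2$ if $d\ge3$ (Hopf [9]);
- $m\ge2d-O(\log d)$, and $m\ge2d-1$ if $d=2^r+1$ with $r\ge1$ (Wang and Xu [16, Theorem 2.1 and section 5]).

**Theorem 8 (general position).** *Let $H$ be indefinite and $d\ge3$. If $S$ is in general position and has finite price, then*

$$k\ge2d+2\qquad\text{and}\qquad k\ge3d-O(\log d).$$

*If, in addition, $d-1$ is a power of two, then $k\ge3d-1$.*

*Proof.* By Theorem 7, $k\ge2d$. Let $m=k-d$, and choose $Q\in\mathbb R^{m\times k}$ with $\ker Q=\operatorname{range}S^T$. Define the symmetric bilinear map

$$\beta(a,b):=Q(S^Ta\odot S^Tb).$$

Suppose $\beta(a,b)=0$ with $a$ and $b$ nonzero. Then $S^Ta\odot S^Tb=S^Tc$ for some $c$. Each of $S^Ta$ and $S^Tb$ has at most $d-1$ zero entries, so their product is nonzero. Hence $c\ne0$ and (7) has a solution, a contradiction. Thus $\beta$ is nonsingular, and the quoted bounds apply. ∎

For two blackboxes, the threshold for almost every pattern can be found exactly in all dimensions. The sufficiency proof is a dimension count of the kind used in phase retrieval [16].

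**Theorem 9 (almost every pattern).** *Let $n=2$, let $H$ be indefinite, and let $k\ge d\ge2$. Lebesgue almost every pattern in $\mathbb R^{d\times k}$ has finite price if and only if $k\ge3d-1$.*

*Proof.* Let $k\ge3d-1$. Consider the semialgebraic set of all $(a,b,c,S)$ with $\|a\|=\|b\|=1$ and $S^Ta\odot S^Tb=S^Tc$. For fixed $(a,b,c)$, each column of $S$ lies in the zero set of a nonzero polynomial. The set therefore has dimension at most

$$(3d-2)+k(d-1)<kd,$$

and its projection onto the $S$ coordinate has measure zero.

For a pattern outside this projection, the continuous function $\operatorname{res}(S^Ta\odot S^Tb)$ is positive on the product of the two unit spheres. Compactness and homogeneity give (6) for all $J=\xi a^T+\zeta b^T$. Every $J$ has this form, since $\xi,\zeta$ is a basis of $\mathbb R^2$.

Now let $k\le3d-2$. Use coordinates $t_1,\dots,t_d$ on $\mathbb R^d$, and define

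$$p(t):=(t_1-1)(t_2-1)-1,\qquad V:=\operatorname{span}\{t_i,\ t_1t_i,\ t_2t_i:1\le i\le d\}.$$

Then $p\in V$ and $\dim V=3d-1$. Let $Y$ be the zero set of $p$ in the open unit ball. It contains the origin.

A polynomial of degree at most two that vanishes on $Y$ is a multiple of $p$. To see this, express it in the variables $t_1-1,t_2-1,t_3,\dots,t_d$, and subtract a multiple of $p$ to remove the product of the first two. After the substitution $t_2-1=(t_1-1)^{-1}$, the remaining monomials are distinct Laurent monomials, so their coefficients vanish.

The evaluations at points of $Y$ thus span a subspace of $V^*$ of dimension $3d-2$. Choose $s_1,\dots,s_k\in Y$ with independent evaluations. The map

$$(a,b,c)\mapsto S^Ta\odot S^Tb-S^Tc$$

vanishes at $(e_1,e_2,e_1+e_2)$. The range of its derivative there is $\{(h(s_j))_j:h\in V\}=\mathbb R^k$. By the implicit function theorem, (7) is solvable for every matrix near $S$. Almost all such matrices are patterns, so the price is infinite on a set of positive measure. ∎

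### 4.3. Reusing the previous sample set

Algorithm 1 of [5] draws on two consecutive sample sets. When each has $d+1$ points, the next corollary shows that in two natural situations no treatment of these data achieves a finite factor.

**Corollary 10.** *Let $H$ be indefinite and $d\ge3$. Suppose $\{0,s_1,\dots,s_k\}$ is the union of two affinely independent sets of $d+1$ points. If $S$ is in general position, or if the two sets are translates of each other, then $\rho(S)=\infty$.*

*Proof.* We have $k\le2d+1$, so the first case follows from Theorem 8.

In the second case, note that solvability of (7) is invariant under linear changes of variables. We may therefore take the points to be $0$, $e_i$, $p$, and $p+e_i$ for $1\le i\le d$. It suffices to find $a$ and $b$ such that $c:=a\odot b$ is nonzero and $a,b,c$ are all orthogonal to $p$. If some $p_i=0$, take $a=b=e_i$. Otherwise, choose $a\perp p$ with no zero entry, and then choose $b\ne0$ orthogonal to both $p$ and $a\odot p$. ∎

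That algorithm can also choose wrongly at every iteration.

*Example* 11. On $\mathbb R^2$, let $f_1=\sqrt{t_1}+Rt_2$ and $f_2=\sqrt{t_1}-Rt_2$, so that $F=t_1-R^2t_2^2$. Take distinct iterates on the steepest descent segment $[1,2]\times\{0\}$, and use forward differences with a fixed $\Delta\le1/2$. At every iterate,

$$\nabla_sF=(1,-R^2\Delta)^T .$$

Algorithm 1 of [5] estimates each Lipschitz constant by a difference quotient of successive approximate gradients, and selects the smaller estimated bound. Initialize it with simplex gradients. Its estimate of $L_{\nabla F}$ is zero. Its estimates of $L_{\nabla f_i}$ are positive, by strict concavity of the square root. By induction, it always selects $\nabla_sF$, whose error is $R^2\Delta$. However, at the iterate $(\tau,0)$,

$$\varepsilon_c=\frac{\sqrt{2\tau}}{4(\tau-\Delta)^{3/2}}\,\Delta\le\Delta$$

for every $R$.

## 5. Power rule and sums of squares

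When $H$ is semidefinite, the entries of $q(J)$ have a common sign. This makes a finite price possible with only $d+2$ points, and we now determine how the price decreases as points are added.

The lower bound requires two lemmas. The first says that values can be prescribed freely at most points of a well-poised pattern.

**Lemma 12.** *Let $S$ be a pattern with $k=d+m$, $m\ge1$, and $\|S^\dagger\|\le\Lambda$. There is an index set $T$ with $|T|\ge d-7m$ and the following property. For every $r\in\mathbb R^k$ supported on $T$, some $\psi:\mathbb R^d\to\mathbb R$ satisfies $\psi(0)=0$, $\nabla\psi(0)=0$, and $\psi(s_j)=r_j$ for all $j$, and has a $32\Lambda^2\|r\|_\infty$-Lipschitz gradient.*

*Proof.* Let $P$ be the orthogonal projector onto $\operatorname{range}S^T$. Then $\|Sv\|\ge\|Pv\|/\Lambda$, and $I-P$ has trace $m$. Hence any orthonormal vectors $v_1,\dots,v_{2m}$ satisfy

$$\sum_{i=1}^{2m}\|Sv_i\|^2\ge m/\Lambda^2 .$$

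Call two columns *close* if their distance is less than $1/\Lambda$. There cannot be $2m$ disjoint close pairs, since the corresponding vectors $(e_i-e_j)/\sqrt2$ would violate this inequality. A maximal family of disjoint close pairs therefore covers a set $W$ of at most $4m-2$ columns, and no two columns outside $W$ are close.

Put $\alpha=1/(2\Lambda)$. An open ball of radius $\alpha$ contains at most one column outside $W$. Discard $W$, along with every column at distance less than $\alpha$ from $W\cup\{0\}$. At most $8m-3$ columns are discarded. Let $T$ index the others.

The open balls of radius $\alpha$ about the $s_j$, $j\in T$, are disjoint. Each contains neither the origin nor any other column. Define

$$\psi(x):=\sum_{j\in T}r_j\Big(\max\big\{0,\,1-\|x-s_j\|^2/\alpha^2\big\}\Big)^2 .$$

This function is $C^1$ and has the required values and gradient at $0$. Away from the boundary spheres, its Hessian has norm at most $8\|r\|_\infty/\alpha^2=32\Lambda^2\|r\|_\infty$. ∎

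The second lemma finds indices on which a perturbation is nearly invisible to $m$ given linear tests. Its proof tracks volumes under Minkowski subtraction, an idea we take from Reis and Rothvoss [15]. For vectors $z_j$, write $I_j$ for the segment $[-z_j,z_j]$, and let $Z(U):=\sum_{j\in U}I_j$.

**Lemma 13.** *Let $|T|=N$, and let $m,t$ be integers with $1\le m\le t\le N/2$. For $j\in T$, let $z_j\in\mathbb R^m$ and $s_j\in\mathbb R^d$ with $\|s_j\|\le1$. Then there are a set $U\subseteq T$ of size $t$ and weights $\lambda_j\in[0,4t/N]$ with $\sum_{j\in T}\lambda_j=t$ such that*

$$Z(U)\subseteq\frac{112\,t}{N}Z(T),\qquad\Big\|\sum_{j\in U}s_j-\sum_{j\in T}\lambda_js_j\Big\|\le\sqrt t .$$

*Proof.* If all $z_j$ vanish, the inclusion is automatic and we may replace them by any nonzero vectors. We measure volume in the span of the $z_j$ and write $Z=Z(T)$.

For a convex body $K$, let $p_j(K)$ be $2\|z_j\|$ times the volume of the projection of $K$ onto $z_j^\perp$, with $p_j(K)=0$ if $z_j=0$. Write $K\ominus B=\{x:x+B\subseteq K\}$. Integrating the lengths of chords parallel to $z_j$ gives, for $\tau\ge0$,

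$$\operatorname{vol}(K+\tau I_j)=\operatorname{vol}K+\tau p_j(K),\qquad\operatorname{vol}(K\ominus\tau I_j)\ge\operatorname{vol}K-\tau p_j(K).$$

Each $p_j$ is monotone under inclusion. Adding the segments one at a time therefore yields

$$\operatorname{vol}(K+\tau Z)\ge\operatorname{vol}K+\tau\sum_{j\in T}p_j(K).\tag{8}$$

Set $\mu=N/(56t)$. Start with $K=Z$, $U=\emptyset$, and $\lambda=0$. While $|U|<t$, form

$$A:=\{j\in T\setminus U:\ \mu p_j(K)\le\tfrac12\operatorname{vol}K\}$$

and perform one of the following steps.

*Enlargement.* If $|A|<N/4$, more than $N/4$ indices satisfy $p_j(K)>28t\operatorname{vol}K/N$. Replace $K$ by $K+Z/t$. By (8), the volume grows by a factor of at least $8$.

*Selection.* If $|A|\ge N/4$, let $\bar s$ be the mean of the $s_j$ over $A$, and let $\sigma=\sum_{i\in U}s_i-\sum_i\lambda_is_i$. The mean of $\|\sigma+s_j-\bar s\|^2$ over $j\in A$ is at most $\|\sigma\|^2+1$. Choose $j\in A$ for which this upper bound holds. Add $j$ to $U$, increase $\lambda_i$ by $1/|A|$ for each $i\in A$, and replace $K$ by $K\ominus\mu I_j$. At least half of the volume remains.

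At any stage, if $D$ enlargements have occurred, then

$$K+\mu Z(U)\subseteq(1+D/t)Z,\qquad\operatorname{vol}K\ge8^D2^{-t}\operatorname{vol}Z .$$

It follows that $8^D2^{-t}\le(1+D/t)^m\le e^D$. Since $8/e>2$, we get $D\le t$. The process therefore ends with $|U|=t$.

The set $K$ remains symmetric, convex, and nonempty, so it contains $0$. Hence $\mu Z(U)\subseteq2Z$, which is the required inclusion. Each selection increases $\|\sigma\|^2$ by at most $1$, each weight by at most $4/N$, and the total weight by $1$. The other assertions follow. ∎

**Theorem 14 (order of the price).** *Let $H\ne0$ be positive or negative semidefinite, and let $k=d+m$.*

(i) *If $m=0$, every pattern has infinite price.*

(ii) *If $1\le m\le d$, some pattern with unit columns and $\|S^\dagger\|\le1$ satisfies*

$$\rho(S)\le1+2\sqrt{\lceil d/m\rceil}.$$

(iii) *If $1\le m\le d/2000$, every pattern with $\|S^\dagger\|\le\Lambda$ satisfies*

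$$\rho(S)\ge\frac{1}{11000\,\Lambda^3}\sqrt{\frac dm}.$$

*Proof.* Replacing $\varphi$ by $-\varphi$ if necessary, assume $H$ is positive semidefinite. Choose $\xi$ with $\xi^TH\xi=2$, so that $q(\xi a^T)=S^Ta\odot S^Ta$.

(i) For $a\ne0$, this vector is nonzero. Since $S$ is invertible, it equals $S^Tc$ with $c\ne0$. Apply Proposition 4.

(ii) We use a block positive basis of the kind studied in [8]. Split $\mathbb R^d$ into $m$ orthogonal subspaces of dimensions $1\le d_i\le\lceil d/m\rceil$. In the $i$th subspace, take the $d_i+1$ unit vertices of a regular simplex centred at $0$, indexed by $B_i$. On that subspace, $SS^T$ equals $(1+1/d_i)I$. Hence $\|S^\dagger\|\le1$.

Let $q=q(J)$. Since $\sum_{j\in B_i}s_j=0$, we have $\sum_{j\in B_i}q_j\le(d_i+1)\operatorname{res}(q)$. Since $q\ge0$, the $i$th block of $(S^T)^\dagger q$ has norm

$$\frac{d_i}{d_i+1}\Big\|\sum_{j\in B_i}q_js_j\Big\|\le\frac{d_i}{d_i+1}\sum_{j\in B_i}q_j\le d_i\operatorname{res}(q).$$

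Thus (6) holds with $\Gamma=(\sum_id_i^2)^{1/2}\le\sqrt{d\lceil d/m\rceil}$. Now use Proposition 5 and $\kappa\ge\sqrt d/2$.

(iii) Take $T$ from Lemma 12, so that $N:=|T|\ge d-7m\ge1993m$. Choose $Q\in\mathbb R^{m\times k}$ with $\ker Q=\operatorname{range}S^T$, and denote its columns by $z_j$. Apply Lemma 13 with $t=2m$ to obtain $U$ and $\lambda$. Put $\theta=224m/N$.

Let $y$ be a vertex of the nonempty polytope

$$\{y\in\mathbb R^k:\ Qy=0,\ \|y\|_\infty\le1,\ y_j=0\text{ for }j\notin U\}.$$

At a vertex, the vectors $z_j$ with $j\in U$ and $|y_j|<1$ are linearly independent. Hence at least $m$ entries of $y$ equal $\pm1$. Write $y=S^Ta$, and set $q:=q(\xi a^T)=y\odot y$.

We have $Qq\in Z(U)\subseteq\theta Z(T)$. So $Qq=Qr$ for some $r$ supported on $T$ with $\|r\|_\infty\le\theta$. Equivalently,

$$q=S^Tc+r\quad\text{for some }c\in\mathbb R^d.$$

To bound $\|c\|$ from below, let $v=\mathbf 1_U-\lambda$, extended by zero outside $T$. Then

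$$\|Sv\|\le\sqrt{2m},\qquad\|v\|_1\le4m,\qquad v^Tq\ge(1-8m/N)\,m .$$

Consequently,

$$\sqrt{2m}\,\|c\|\ge v^TS^Tc=v^Tq-v^Tr\ge m\Big(1-\frac{904m}{N}\Big)\ge\frac m2 .$$

By Lemma 12 and Proposition 4, every achievable factor satisfies

$$C\ge\frac{\sqrt{m/8}}{32\Lambda^2\theta\kappa}\ge\frac{N}{3584\sqrt8\,\Lambda^3\sqrt{km}} .$$

Since $N\ge0.9965\,d$ and $k\le1.0005\,d$, the result follows. ∎

Thus, for fixed $\Lambda\ge1$, the best price with $d+2$ points grows like $\sqrt d$. Keeping the price bounded as $d$ grows requires a number of extra points proportional to $d$. We have not optimized the numerical constants.

## 6. Adaptive sampling

The preceding lower bounds concern patterns fixed in advance. We now show that they can be avoided by placing one point after the others have been evaluated. The update below is a damped secant correction in the manner of Broyden [2]. Its direction and damping are chosen so that correcting either gradient gives the same result up to $O(\Delta^2)$.

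**Algorithm A: Combining the two gradients.**

0. **Input.** The values of $f$ on $\mathcal X$.
1. **Compare.** Compute $E=\nabla_sF(\mathcal X)-\nabla_cF(\mathcal X)$. If $E=0$, return $G=\nabla_sF(\mathcal X)$.
2. **Choose a point.** Let $u=E/\|E\|$, and let $\hat J$ have rows $\nabla_sf_i(\mathcal X)^T$. Put $\hat q=\frac12(\hat Ju)^TH(\hat Ju)$. Choose $\sigma\in\{-1,1\}$ with $\sigma\hat q\le0$, set $z=\sigma u$, and evaluate $f(\Delta z)$.
3. **Update.** Return $G=\nabla_sF(\mathcal X)+\tau r_sz$, where

$$\tau=\frac{\|E\|}{\|E\|+\Delta|\hat q|},\qquad r_s=\frac{F(\Delta z)-F(0)}{\Delta}-z^T\nabla_sF(\mathcal X).$$

The new point lies at distance exactly $\Delta$ from $x_0$, so the algorithm does not rely on a smaller sampling radius.

**Theorem 15 (one adaptive evaluation).** *For every pattern and every $H$, Algorithm A satisfies*

$$\begin{aligned}\|G-\nabla F(0)\|&\le\min_{*\in\{s,c\}}\Big(\|\nabla_*F(\mathcal X)-\nabla F(0)\|^2+\tfrac14L_*^2\Delta^2\Big)^{1/2}+O(\Delta^2)\\&\le\sqrt{1+1/d}\,\min\{\varepsilon_s,\varepsilon_c\}+O(\Delta^2).\end{aligned}$$

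*Proof.* The first inequality is immediate if $E=0$, so assume $E\ne0$. Define

$$r_c:=\frac{\ell(\Delta z)-\ell(0)}{\Delta}-z^T\nabla_cF(\mathcal X),\qquad G_*:=\nabla_*F(\mathcal X)+\tau r_*z\quad(*\in\{s,c\}).$$

Then $G=G_s$. By (2), $\hat J=J+O(\Delta)$, where $J$ is the Jacobian of $f$ at $0$. Hence (4) and the choice of $\sigma$ give

$$r_s-r_c=\Delta\hat q-\sigma\|E\|+O(\Delta^2)=-\sigma\big(\Delta|\hat q|+\|E\|\big)+O(\Delta^2).$$

Since $0<\tau\le1$, it follows that

$$G_s-G_c=E+\tau(r_s-r_c)z=O(\Delta^2).$$

Fix $*\in\{s,c\}$ and write $\nabla_*F(\mathcal X)-\nabla F(0)=v+\alpha z$ with $v\perp z$. By (1), $r_*=-\alpha+\eta$ with $|\eta|\le L_*\Delta/2$. Therefore

$$\|G_*-\nabla F(0)\|^2=\|v\|^2+\big((1-\tau)\alpha+\tau\eta\big)^2\le\|v\|^2+\alpha^2+\eta^2 .$$

This proves the first inequality. The second follows from (2) and $L_*\Delta/2=\varepsilon_*/(2\kappa)\le\varepsilon_*/\sqrt d$. ∎

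With $k=d$, Algorithm A uses at most $d+2$ evaluations. For deterministic methods with uniformly poised samples, this number cannot be reduced.

**Proposition 16.** *Let $H\ne0$. Suppose a deterministic method evaluates $f$ only at $0,\Delta s_1,\dots,\Delta s_d$, choosing each $s_j$ in the unit ball on the basis of $\Delta$ and the earlier values. If it always produces $\|S^{-1}\|\le\Lambda$ for a fixed $\Lambda$, then it does not satisfy (3) for any $C$.*

*Proof.* The first direction $s_1$ depends only on $\Delta$, and $\|s_1\|\ge1/\Lambda$. Choose $\xi$ with $|\xi^TH\xi|=2$, and run the method on $f(x)=y_0+Jx$ with $J=\xi s_1^T$. This instance has $\varepsilon_c=0$, so $E=\nabla_sF(\mathcal X)-\nabla F(0)$. The remainder in (5) is uniform over $\|S^{-1}\|\le\Lambda$. Hence $E=O(\Delta)$ and

$$\|E\|\ge|s_1^TE|\ge\Delta\|s_1\|^4-O(\Delta^2)\ge\Delta\Lambda^{-4}-O(\Delta^2).$$

Apply Lemma 3 to the affine interpolant $\tilde F$ of $F$ on $\mathcal X$. The resulting instance has $\varepsilon_s=0$ and produces the same queries, values, and output. By (3), that output would be within $o(\Delta)$ of both $\nabla F(0)$ and $\nabla F(0)+E$, a contradiction. ∎

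## 7. Conclusions and open directions

We have determined how many samples are needed to merge the two error bounds of [5] into one guarantee, up to a constant factor and a remainder $o(\Delta)$. On fixed patterns, the minimum is $2d+1$ points when the outer Hessian is indefinite, and $d+2$ when it is nonzero and semidefinite. In the first case, patterns in general position need about $3d$ points. In the second, the best price on well-poised patterns with $d+m+1$ points has order $\sqrt{d/m}$ for $1\le m\le d/2000$. One adaptive evaluation achieves the factor $\sqrt{1+1/d}$ in both cases.

Several questions remain. We do not know the correct dependence on $\Lambda$ in Theorem 14(iii). For products of three or more factors, Theorems 7 and 8 apply, but the exact threshold for almost every pattern is open. Finally, our analysis assumes exact function values. The behaviour of the residual rule and Algorithm A under noise, and their performance inside a model-based DFO method, have yet to be studied.
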